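\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Short experiments bound the entire response of stable state-linear,
state-affine, LPV, and linear switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability is imposed on identified models so that errors do not accumulate.
We quantify this in input-output terms. If an input-output family has
Hankel-rank at most $n$ and decay rate at most $\rho<1$, then for every
$L\ge n$ its largest response, over all inputs and all times, is at most
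$(5/(1-\rho^{\lfloor L/n\rfloor}))^{n-1}$ times its largest response to inputs
shorter than $L$. No Hankel singular value, matrix norm or Lyapunov function
enters, and the bound is optimal up to the value of the constant $5$. We deduce
a test on exact Hankel data which returns a Lyapunov norm for such a family at
horizon $O(n/(1-\rho))$. We also bound the worst-case error between two stable
state-affine, LPV or switched models linearly by their short-horizon error.
Finally, we give an explicit short-horizon condition under which a controller
designed for an LPV model stabilizes a possibly unstable plant, provided that
the plant admits some stabilizing controller with known bounds on order, rate
and closed-loop gain.
\end{abstract}

\section{Introduction}
This paper asks how much short experiments reveal about the long-term output
of a state-linear system (SLS)
\begin{equation}\label{eq:sls}
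 x(t+1)=A_{u(t)}x(t),\quad x(0)\in\{B_j\}_{j\in J},\quad y(t)=Cx(t),
\end{equation}
with state in $\R^n$ and inputs in an arbitrary set $\U$.

Petreczky, Ortega, Rossmannek and Dar\'oczy \cite{PORD} showed that an
input-output family of finite Hankel-rank has an exponentially stable
realization exactly when its responses decay uniformly. They also showed that
the decay rate passes to all minimal realizations. They give two motivations:
stability constraints in learning should keep prediction errors from
accumulating, and a controller designed for one realization should work for
the others.

An identified model, however, matches the true system only approximately and
only over a finite horizon. Both motivations therefore call for more than the
rate. The error between two stable systems obeys a bound $c\beta^t$, and one
needs to know that $c$ is small when the observed error is small. For a single
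matrix this follows from the Cayley--Hamilton theorem. Products of
noncommuting matrices satisfy no such recurrence. The usual substitute is to
invert a Hankel submatrix, which can be arbitrarily ill-conditioned among
stable systems of a given order and rate.

Our \emph{first contribution} (Theorem~\ref{thm:main}) shows that conditioning
plays no role. Let $M_t$ be the largest response to an input of length $t$. If
the Hankel-rank is at most $n$ and the decay rate is at most $\rho<1$, then
\begin{equation}\label{eq:intro}
 \sup_{t\ge0}M_t\le
 \Big(\frac{5}{1-\rho^{\lfloor L/n\rfloor}}\Big)^{n-1}\max_{t<L}M_t,
 \qquad L\ge n.
\end{equation}
For all $n\ge2$, $\rho$ and $L$, the constant $5$ cannot be replaced by a
number below $1/23$, even for time-invariant systems. So the exponential
dependence on $n$ at short horizons is unavoidable, and arbitrary switching
costs at most an absolute factor per state. From a horizon of order
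$n/(1-\rho)$ on, the factor in \eqref{eq:intro} can be replaced by $1$.
Applied to the difference of two stable systems, \eqref{eq:intro} bounds the
error at all times by the error on short experiments.

Our \emph{second contribution} (Theorem~\ref{thm:test}) addresses the request
in \cite{PORD} for input-output tests for Lyapunov functions. Given exact data
and a bound $n$ on the Hankel-rank, a convex hull condition on the Hankel rows
of length at most $L$ certifies a decay rate and returns a Lyapunov norm. The
norm is polyhedral when $\U$ and $J$ are finite. For $L\ge 2n-1$ the best
certified rate is within a factor $1+O(n/L)$ of the true one, with an absolute
implied constant.

Our \emph{third contribution} concerns state-affine systems (SAS), linear
parameter-varying (LPV) systems and linear switched systems (LSS). For stable
SASs with sufficiently exciting i.i.d.\ inputs, the root-mean-square error
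bounds the worst-case error linearly. For stable LPV systems with affine
dependence on a simplex, polynomially many random short experiments bound the
induced gain of the error. For possibly unstable LPV plants we prove a
controller transfer theorem, assuming that some controller stabilizes the
plant.

\textbf{Related work.}
That zero error on short words implies zero error on all words is classical
\cite{Sontag,BR}. For a single matrix, \eqref{eq:intro} is a form of Tur\'an's
inequality for exponential sums \cite{Turan,Nazarov}; see \cite{PSS} for the
related peak effect in difference equations. For analytic families over
compact parameter sets, inequalities of this kind come from Bautin ideals,
with constants that depend on the family \cite{RY}. Perturbation bounds for
the matrices recovered by Ho--Kalman and spectral methods involve the smallest
nonzero Hankel singular value \cite{OO,BM}.

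The closest results for matrix products are the inequalities of Bochi
\cite{Bochi} and the uniform product bound conjectured in \cite{EW} and proved
in \cite[Theorem~2.1]{CS}. They estimate the full state through the norms of
the matrices. We estimate an output through its own first values, which may be
tiny while the state is not. This is the situation for an identification
error. A uniform product bound is a special case (Remark~\ref{rem:products}).

Convex hull iterations are a standard source of Lyapunov norms \cite{BT,GP},
and they are dual to the computation of maximal admissible sets \cite{GT}. A
priori termination bounds for one matrix are given in \cite{OK}. We add a
bound under switching which depends only on order and rate.
Infinite-dimensional realizations of forgetting maps are treated in
\cite{DOPR}.

\section{Preliminaries}
We follow the notation of \cite{PORD}. The set of finite words over a nonempty
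set $\U$ is $\U^*$, the empty word is $\epsilon$, and $|w|$ and $w[i]$ are the
length and the $i$th letter of $w$. We put $A_w=A_{w[|w|]}\cdots A_{w[1]}$ and
$A_\epsilon=I$. Euclidean and spectral norms are written $\|\cdot\|_2$. Until
Section~\ref{sec:special}, the output space $\R^{n_y}$ carries an arbitrary
fixed norm $\|\cdot\|$. For formal power series, $f\preceq g$ means that each
coefficient of $f$ is at most the corresponding coefficient of $g$.

\subsection{Realizations}
Let $\Psi=\{H_j:\U^*\to\R^{n_y}\}_{j\in J}$ be a family of response maps. The
SLS \eqref{eq:sls} realizes $\Psi$ if $H_j(w)=CA_wB_j$ for all $j$ and $w$.
With $(v\circ H)(w)=H(vw)$, the \emph{Hankel-space} is
\[
 W_\Psi=\mathrm{Span}\{v\circ H_j\mid v\in\U^*,\ j\in J\},
\]
and its dimension is the \emph{Hankel-rank}. By \cite{Sontag}, the Hankel-rank
is the minimal dimension of an SLS realization. When it is finite, every
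minimal realization is isomorphic to the \emph{shift realization} on $W_\Psi$,
\[
 A_uF=u\circ F,\qquad B_j=H_j,\qquad CF=F(\epsilon).
\]

If $\dim W_\Psi\le n$, then an element of $W_\Psi$ is determined by its values
on words shorter than $n$. Indeed, the subspaces
$\{F\mid F(w)=0\text{ for }|w|<k\}$ decrease with $k$, and they stay constant
once two consecutive ones agree.

\subsection{Decay rates}
Define
\[
 M_t=\sup_{j\in J,\ |w|=t}\|H_j(w)\|,\qquad M_{<L}=\max_{0\le t<L}M_t,
\]
and let the \emph{rate} of $\Psi$ be
\[
 \rho(\Psi)=\inf\{r>0\mid \textstyle\sup_t r^{-t}M_t<\infty\}.
\]
For $r>\rho(\Psi)$ the formula
\begin{equation}\label{eq:norm}
 \|F\|_r=\sup_{w\in\U^*}r^{-|w|}\|F(w)\|
\end{equation}
defines a norm on $W_\Psi$, and $\|u\circ F\|_r\le r\|F\|_r$ for $u\in\U$.

We call a system \emph{$\rho$-stable} if its coefficients and initial states
form bounded families and its state matrices have joint spectral radius at
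most $\rho$. Then for every $r>\rho$ the norm $\sup_w r^{-|w|}\|A_wx\|_2$ is
finite, and each $A_u$ has operator norm at most $r$ with respect to it
\cite{Jungers}. A system is \emph{globally uniformly exponentially stable
(GUES)} if it is $\rho$-stable for some $\rho<1$. By \cite[Section~III]{PORD},
for finite Hankel-rank the following are equivalent: uniform decay of $\Psi$,
$\rho(\Psi)<1$, and GUES of the minimal realizations.

\section{Main result}
Define nonnegative numbers $\kappa_{n,r}(t)$ by
\begin{equation}\label{eq:kappa}
 \sum_{t\ge0}\kappa_{n,r}(t)z^t
 =\frac{1}{1-rz}\Big(3+\frac{2(1+r)z}{1-rz}\Big)^{n-1}.
\end{equation}
They are continuous in $r\ge0$ and nondecreasing in $r$ and $n$. Since
$3+4z/(1-z)\preceq4/(1-z)$,
\begin{equation}\label{eq:kappa1}
 \kappa_{n,1}(t)\le4^{n-1}\binom{t+n-1}{n-1}.
\end{equation}
For $r<1$ the bracket in \eqref{eq:kappa} has nonnegative coefficients with
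sum $(5-r)/(1-r)$. Hence
\begin{equation}\label{eq:kappa2}
 \kappa_{n,r}(t)\le\Big(\frac{5}{1-r}\Big)^{n-1},\quad
 \sum_{t\ge0}\kappa_{n,r}(t)\le\frac{5^{n-1}}{(1-r)^n}.
\end{equation}

\begin{Theorem}\label{thm:main}
Let $n\ge1$ and $0<\rho<\infty$. Let $\Psi$ have Hankel-rank at most $n$ and
rate at most $\rho$.

\noindent\textbf{(A)} For all integers $s,k\ge0$ and $\ell\ge1$,
\[
 M_{s+k\ell}\le\kappa_{n,\rho^\ell}(k)\max_{0\le i<n}M_{s+i\ell}.
\]

\noindent\textbf{(B)} If $\rho<1$, then \eqref{eq:intro} holds for every
$L\ge n$.

\noindent\textbf{(C)} If $\rho^\ell\le1/10$ for an integer $\ell\ge1$, then
\[
 M_t\le\tfrac25M_{<n\ell}\quad\text{for all }t\ge(2n-1)\ell.
\]
In particular, $\sup_tM_t=M_{<(2n-1)\ell}$.

\noindent\textbf{(D)} Let $n\ge2$ and $\rho<1$. For every $\U$ there is a
scalar response map of Hankel-rank $n$ and rate $\rho$ such that, for all
$L\ge n$,
\[
 \sup_tM_t\ge
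 \Big(\frac{1}{23(1-\rho^{\lfloor L/n\rfloor})}\Big)^{n-1}M_{<L}>0,
\]
and $M_t$ increases strictly for $t\le(n-1)/\ln(1/\rho)$. There is also a
nonzero map of Hankel-rank $n$ and rate $0$ with $M_{<n-1}=0$.
\end{Theorem}

In \textbf{(C)} one may take $\ell=\lceil3/(1-\rho)\rceil$. By \textbf{(D)},
the resulting horizon $O(n/(1-\rho))$ has the optimal order, and no bound
exists for $L<n$.

The theorem rests on the next lemma. A norm in which the matrices are small
always exists, but it may be arbitrarily badly scaled relative to the output.
We therefore use it only to measure distances to a chain of subspaces, and we
rescale each distance separately. The chain plays the role of the Krylov
subspaces of a single matrix.

\begin{Lemma}\label{lem:key}
Let $(X,\|\cdot\|)$ be a real normed space of dimension $n\ge1$. Let
$\{A_u\}_{u\in\U}$ be linear maps on $X$ of norm at most $r$, and let $\pi$ be
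a seminorm on $X$. Then for all $b\in X$ and $t\ge0$,
\[
 \sup_{|w|=t}\pi(A_wb)\le\kappa_{n,r}(t)\sup_{|v|<n}\pi(A_vb).
\]
\end{Lemma}

\begin{proof}
For a seminorm $\phi$ put $(\cL\phi)(x)=\sup_u\phi(A_ux)$. This is again a
seminorm. The map $\cL$ is monotone, subadditive and positively homogeneous,
and $(\cL^t\phi)(x)=\sup_{|w|=t}\phi(A_wx)$. Put
$\sigma_l(x)=\sup_{|v|\le l}\pi(A_vx)$, so that
\[
 \sigma_0=\pi,\qquad \sigma_l\le\sigma_{l+1},\qquad
 \cL\sigma_l\le\sigma_{l+1}.
\]
We may assume $b\ne0$. Fix $\mu>\sigma_{n-1}(b)$.

\textbf{(I) A chain of subspaces.}
We construct subspaces $\{0\}=E_0\subset E_1\subset\dots\subset E_n=X$ with
$\dim E_k=k$, and numbers $c_0,\dots,c_{n-1}>0$. Write
\[
 d_k(x)=\min_{e\in E_k}\|x-e\|,\quad q_k=c_kd_k,\quad V_k=\sum_{i<k}q_i.
\]
The construction will ensure that
\begin{align}
 \sigma_{n-k}&\le V_k &&\text{on }E_k, &&1\le k\le n,\label{eq:I1}\\
 q_k&\le\sigma_{n-k-1}+V_k &&\text{on }X, &&1\le k<n.\label{eq:I2}
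\end{align}
Take $E_1=\R b$ and $c_0=\mu/\|b\|$. Then \eqref{eq:I1} holds for $k=1$.

Suppose that $k<n$ and that $E_k$ and $V_k$ satisfy \eqref{eq:I1}. The
function $\psi=\sigma_{n-k-1}+V_k$ is a norm, because $V_k\ge c_0\|\cdot\|$.
So it attains a positive minimum $c_k$ on the nonempty closed set
$\{d_k=1\}$, say at $g$. Homogeneity gives \eqref{eq:I2}. Put
$E_{k+1}=E_k+\R g$. If $x=\alpha g+e$ with $e\in E_k$, then
$\psi(\alpha g)=c_k|\alpha|=q_k(x)$. Therefore
\begin{align*}
 \sigma_{n-k-1}(x)&\le\sigma_{n-k-1}(\alpha g)+V_k(e)\\
 &\le\sigma_{n-k-1}(\alpha g)+V_k(\alpha g)+V_k(x)\\
 &=q_k(x)+V_k(x)=V_{k+1}(x).
\end{align*}
This is \eqref{eq:I1} for $k+1$.

\textbf{(II) The distances obey triangular inequalities.}
Define seminorms
\[
 T_1=(1+r)q_0,\qquad T_{k+1}=3T_k+(1+r)q_k.
\]
We claim that
\begin{align}
 V_k+\cL V_k&\le T_k, &&1\le k\le n,\label{eq:II1}\\
 \cL q_k&\le rq_k+2T_k, &&1\le k<n.\label{eq:II2}
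\end{align}
As $\cL q_0\le rq_0$, \eqref{eq:II1} holds for $k=1$. Assume it for some
$k<n$. Given $x$, choose $e\in E_k$ with $\|x-e\|=d_k(x)$. Then
\[
 \cL q_k(x-e)\le c_kr\|x-e\|=rq_k(x).
\]
By \eqref{eq:I2}, \eqref{eq:I1} and \eqref{eq:II1},
\[
 \cL q_k(e)\le\sigma_{n-k}(e)+\cL V_k(e)\le T_k(e).
\]
For $i<k$ we have $d_i(x-e)\le\|x-e\|=d_k(x)\le d_i(x)$, and so
$d_i(e)\le2d_i(x)$. Since $T_k$ is a nonnegative combination of
$d_0,\dots,d_{k-1}$, we get $T_k(e)\le2T_k(x)$. Adding the estimates for $x-e$
and $e$ proves \eqref{eq:II2}. Consequently
\[
 V_{k+1}+\cL V_{k+1}\le T_k+q_k+\cL q_k\le T_{k+1},
\]
which completes the induction.

\textbf{(III) Solving the inequalities.}
Let $Z[\phi]=\sum_t(\cL^t\phi)(b)z^t$. Then $Z[T_1]\preceq(1+r)\mu/(1-rz)$.
For $1\le k<n$ we have $q_k(b)=0$, and \eqref{eq:II2} gives
$\cL^{t+1}q_k\le r\cL^tq_k+2\cL^tT_k$. Thus
\begin{align*}
 Z[q_k]&\preceq\frac{2z}{1-rz}Z[T_k],\\
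 Z[T_{k+1}]&\preceq\Big(3+\frac{2(1+r)z}{1-rz}\Big)Z[T_k].
\end{align*}
By \eqref{eq:I1} with $k=n$, we have $\pi\le V_n\le T_n/(1+r)$ on $X$. Hence
$Z[\pi]\preceq\mu\sum_t\kappa_{n,r}(t)z^t$. Let $\mu$ decrease to
$\sigma_{n-1}(b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(A)} Assume $W_\Psi\ne\{0\}$ and let $r>\rho$. Apply
Lemma~\ref{lem:key} to $W_\Psi$ with the norm \eqref{eq:norm}. As maps take the
shifts by words of length $\ell$, which have norm at most $r^\ell$. Take
$b=H_j$ and $\pi(F)=\sup_{|v|=s}\|F(v)\|$. The supremum of $\pi$ over the
states reached in $k$ steps is then $\sup_{|w|=s+k\ell}\|H_j(w)\|$. Use
monotonicity in the dimension, take the supremum over $j$, and let $r$
decrease to $\rho$.

\textbf{(B)} Put $\ell=\lfloor L/n\rfloor$ and write $t=s+k\ell$ with
$0\le s<\ell$. Then $s+i\ell<n\ell\le L$ for $i<n$, so \textbf{(A)} and
\eqref{eq:kappa2} give the claim.

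\textbf{(C)} Evaluating \eqref{eq:kappa} at $r=1/10$ and $z=5$ gives
$\kappa_{n,1/10}(k)\le2\cdot25^{n-1}5^{-k}$. This is at most $2/5$ for
$k\ge2n-1$. Now apply \textbf{(A)} with $t=s+k\ell$ and $0\le s<\ell$.

\textbf{(D)} Let $H(w)=|w|^{n-1}\rho^{|w|}$ and $\tau=1/\ln(1/\rho)$. This map
has Hankel-rank $n$ and rate $\rho$, and $M_t$ increases for $t\le(n-1)\tau$.
Put $\ell=\lfloor L/n\rfloor$ and $\xi=\tau/\ell$. Then
$1/(1-\rho^\ell)\le1+\xi$, so the inequality is trivial if $\xi\le22$.

If $\xi>22$, take $t=\lfloor(n-1)\tau\rfloor\ge(n-1)\tau/2$. Then
$M_t\ge((n-1)\tau/(2\mathrm e))^{n-1}$. Also
$M_{<L}\le L^{n-1}\le(4(n-1)\ell)^{n-1}$. The ratio is at least
$(\xi/(8\mathrm e))^{n-1}$, and
$\xi/(8\mathrm e)\ge\xi/22\ge(1+\xi)/23$.

For the last assertion take the indicator function of the words of length
$n-1$.
\end{proof}

\begin{Remark}[Comparison with one matrix]
The Cayley--Hamilton constants themselves fail under switching. Take
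\[
 A_1=\begin{bmatrix}\sqrt2\\1\end{bmatrix}
     \begin{bmatrix}1&1-\sqrt2\end{bmatrix},\qquad
 A_2=\begin{bmatrix}0\\1\end{bmatrix}\begin{bmatrix}1&1\end{bmatrix},
\]
with $B=(1,0)^T$ and $C=(0,1)$. All products are bounded, as $A_i^2=A_i$ and
$A_iA_jA_i=-A_i$ for $i\ne j$. Here $M_0=0$, $M_1=1$ and $M_2=1+\sqrt2$. A
single $2\times2$ matrix of spectral radius at most $1$ would give $M_2\le2$.

If the norm in Lemma~\ref{lem:key} is Euclidean, then $d_i(e)\le d_i(x)$ in
step \textbf{(II)}. The bracket in \eqref{eq:kappa} then becomes
$2+(1+r)z/(1-rz)$, and for $r=1$ the factor in the lemma is
$2^{n-1}\binom{t+n-1}{n-1}$. This is asymptotically exact as $t\to\infty$. To
see this, take the responses $\beta^{|w|}f(|w|)$ with $\beta\uparrow1$, where
$f$ is the polynomial of degree $n-1$ with $f(s)=(-1)^s$ for $s=0,\dots,n-1$.
\end{Remark}

\begin{Remark}[Products and admissible sets]\label{rem:products}
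If the joint spectral radius is $1$ and $\|A_u\|_2\le R$ for all $u$, then
Lemma~\ref{lem:key} with $\pi=\|\cdot\|_2$ and \eqref{eq:kappa1} give
$\|A_w\|_2\le(4R)^{n-1}\binom{|w|+n-1}{n-1}$. This recovers a uniform product
bound as in \cite{EW,CS}.

Next, consider a $\rho$-stable SLS of dimension $n$, with $\rho^\ell\le1/10$.
By \textbf{(C)}, an initial state which satisfies $\|y(t)\|\le1$ for all
inputs and all $t<(2n-1)\ell$ satisfies it forever. This bounds the
admissibility index of \cite{GT,OK} under arbitrary switching, for symmetric
constraints.
\end{Remark}

We now turn \textbf{(C)} into a test. Let $\Psi$ have Hankel-rank at most $n$,
and identify $v\circ H_j$ with the truncated Hankel row $(H_j(vw))_{|w|<n}$.
For $L\ge1$ and $\beta>0$, let $\cK_{L,\beta}$ be the closed convex hull of
\[
 \{\pm\beta^{-|v|}\,v\circ H_j\mid j\in J,\ |v|<L\}.
\]
We say that $\Psi$ \emph{passes the test $(L,\beta)$} if
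\[
 \beta^{-L}\,v\circ H_j\in\cK_{L,\beta}
 \quad\text{for all }j\in J,\ |v|=L.
\]
Only responses to words shorter than $L+n$ are used. For finite $\U$ and $J$,
the set $\cK_{L,\beta}$ is a polytope and the test is a finite list of linear
programs.

\begin{Theorem}\label{thm:test}
Let $\Psi$ have Hankel-rank at most $n$, and let every $M_t$ be finite.

\noindent\textbf{(A)} If $\Psi$ passes the test $(L,\beta)$, then
$\rho(\Psi)\le\beta$. Moreover, $\cK_{L,\beta}$ is the unit ball of a norm $V$
on $W_\Psi$ with $V(u\circ F)\le\beta V(F)$ for all $u\in\U$.

\noindent\textbf{(B)} If $\ell\ge1$ is an integer, $L\ge(2n-1)\ell$ and
$\beta\ge10^{1/\ell}\rho(\Psi)$, then $\Psi$ passes the test $(L,\beta)$.
\end{Theorem}

\begin{proof}
\textbf{(A)} The map $F\mapsto\beta^{-1}u\circ F$ sends every generator of
$\cK_{L,\beta}$ into $\cK_{L,\beta}$, so it leaves this set invariant. Hence
the set contains $\beta^{-|v|}v\circ H_j$ for all $v$ and $j$, and it spans
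$W_\Psi$. It is closed, convex and symmetric, and it is bounded because the
$M_t$ are finite. So it is the unit ball of a norm with the stated property.
Evaluation at $\epsilon$ is bounded on it, which gives
$\sup_t\beta^{-t}M_t<\infty$.

\textbf{(B)} Let $\varphi$ be a linear functional on $W_\Psi$. The scalar
family $G_j(v)=\beta^{-|v|}\varphi(v\circ H_j)$ has a realization on $W_\Psi$.
By \eqref{eq:norm}, its rate is at most $\rho(\Psi)/\beta\le10^{-1/\ell}$.
Theorem~\ref{thm:main}\textbf{(C)} gives
$|G_j(v)|\le\sup_{\cK_{L,\beta}}\varphi$ whenever $|v|=L$. Thus no functional
separates $\beta^{-L}v\circ H_j$ from $\cK_{L,\beta}$.
\end{proof}

For $L\ge2n-1$, the infimum $\beta_L$ of the rates that pass at horizon $L$
therefore satisfies
\[
 \rho(\Psi)\le\beta_L\le10^{1/\lfloor L/(2n-1)\rfloor}\rho(\Psi).
\]
In particular, if $\rho(\Psi)\le\rho$ with $\rho\in(0,1)$, then the test with
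$\beta=\sqrt\rho$ certifies GUES of all minimal realizations at
$L=(2n-1)\lceil5/(1-\rho)\rceil$.

The order $n/L$ cannot be improved for this test. For
$H(w)=|w|^{n-1}\rho^{|w|}$ with $n\ge2$, passing forces
$(\beta/\rho)^{L-s}\ge(L/s)^{n-1}$ for some $1\le s<L$. Hence
$\beta\ge\rho\,\mathrm e^{(n-1)/L}$.

\section{Special cases}\label{sec:special}
From now on $0<\rho<1$, $n\ge1$, and
\[
 \Lambda_n=\big(5/(1-\rho)\big)^n.
\]
By \eqref{eq:kappa2}, $\sum_t\kappa_{n,\rho}(t)\le\Lambda_n/5$. The difference
of two $\rho$-stable systems of dimensions $n_1$ and $n_2$ is a $\rho$-stable
system of the same class, of dimension $n=n_1+n_2$. So each bound on a
response below is also a bound on the error between a system and a model.
Neither of the two has to be minimal.

\subsection{State-affine systems}
Consider the SAS
\[
 x(t+1)=A_{u(t)}x(t)+b_{u(t)},\quad x(0)=x_0,\quad y(t)=Cx(t)+d,
\]
with response map $H:\U^*\to\R^{n_y}$. If it is $\rho$-stable, then its filter
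\[
 H_{ext}(\dots,u_{-1},u_0)=\lim_{t\to\infty}H(u_{-t}\cdots u_0)
\]
exists and does not depend on $x_0$.

Let $\mathcal V$ be a finite-dimensional space of bounded measurable functions
on $\U$ which contains the constants and the entries of $u\mapsto(A_u,b_u)$.
We call a random input $u$ \emph{$\chi$-exciting} if
$\sup|f|^2\le\chi\,\E f(u)^2$ for all $f\in\mathcal V$. Such a $\chi\ge1$
exists whenever a basis of $\mathcal V$ has a nonsingular Gram matrix. For
finite $\U$ with positive letter probabilities, the reciprocal of the smallest
probability will do.

\begin{Corollary}\label{cor:sas}
Let $H$ be the response map of a $\rho$-stable SAS of dimension $n$, and put
$\delta=\sup_{|v|\le n}\|H(v)\|_2$.

\noindent\textbf{(A)} For all words $v,w$ we have
$\|H(w)\|_2\le\Lambda_n\delta$ and
\[
 \|H(wv)-H(v)\|_2\le2\delta\sum_{t\ge|v|}\kappa_{n,\rho}(t).
\]

\noindent\textbf{(B)} If $\underline u$ is a left-infinite sequence of i.i.d.\
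$\chi$-exciting inputs, then
\[
 \sup_{\underline v}\|H_{ext}(\underline v)\|_2\le
 \Lambda_n\chi^{n/2}\big(\E\|H_{ext}(\underline u)\|_2^2\big)^{1/2},
\]
where $\underline v$ ranges over all left-infinite input sequences.
\end{Corollary}

\begin{proof}
\textbf{(A)} As in \cite{Sontag,PORD}, consider the family
\[
 H_u(w)=H(uw)-H(w)=CA_w(A_ux_0+b_u-x_0),
\]
indexed by $u\in\U$. It has Hankel-rank at most $n$ and rate at most $\rho$,
and its $M_{<n}$ is at most $2\delta$. We have
\[
 H(wv)-H(v)=\sum_{i=1}^{|w|}H_{w[i]}(w[i+1]\cdots w[|w|]v).
\]
So Theorem~\ref{thm:main}\textbf{(A)} gives the second inequality. Taking
$v=\epsilon$ gives the first, because $1+2\Lambda_n/5\le\Lambda_n$.

\textbf{(B)} Let $\bar H$ be the response map from the mean of the stationary
state. The stationary state is independent of later inputs, and later outputs
are affine in it. Hence
\[
 \bar H(u_{1-k}\cdots u_0)
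 =\E[H_{ext}(\underline u)\mid u_{1-k},\dots,u_0].
\]
Each entry of $\bar H$ belongs to $\mathcal V$ as a function of any one
letter. Apply the excitation inequality to one letter at a time, and then
Jensen's inequality. This gives
$\|\bar H(v)\|_2^2\le\chi^{|v|}\E\|H_{ext}(\underline u)\|_2^2$. Now apply
\textbf{(A)} to $\bar H$, whose filter is also $H_{ext}$.
\end{proof}

Thus a mean-square guarantee for a stable SAS model of a stable SAS yields a
guarantee for every input sequence. The factor $\chi^{n/2}$ is needed. For
uniform inputs on a finite set, it is attained by the $n$-dimensional SAS
which detects one given word of length $n$.

\subsection{LPV-SSA/LSS}
Consider an LPV system $G$,
\begin{equation}\label{eq:lpv}
\begin{split}
 x(t+1)&=A(p(t))x(t)+B(p(t))v(t),\\
 y(t)&=C(p(t))x(t)+D(p(t))v(t),
\end{split}
\end{equation}
whose matrices are bounded functions on a scheduling set $\mathbb P$. The
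initial state is zero unless stated otherwise. Let $\Delta$ be the standard
simplex in $\R^{n_p}$. As in \cite{PORD}, $G$ is an \emph{LPV-SSA} if $D=0$,
the matrices are linear in $p$, and $\mathbb P\subseteq\Delta$ contains the
vertices. It is an \emph{LSS} if $\mathbb P$ consists of the vertices only.

For a scheduling signal $\underline p$, the impulse response is
$g_0(\underline p)=D(p(0))$ and
\[
 g_k(\underline p)=C(p(k))A(p(k-1))\cdots A(p(1))B(p(0)),\quad k\ge1.
\]
Put $a_k(G)=\sup_{\underline p}\|g_k(\underline p)\|_2$. By Young's
inequality, $\sum_ka_k(G)$ bounds every induced $\ell_q$-gain of $G$,
$1\le q\le\infty$, uniformly in the scheduling. For an LPV-SSA, $g_k$ is
multilinear. Then $a_k(G)$ is attained at vertices, that is, at a sub-Markov
parameter.

Let $\|G\|_{[L]}$ be the least constant such that
\[
 \max_{t\le L}\|y(t)\|_2\le\|G\|_{[L]}\max_{t\le L}\|v(t)\|_2
\]
for all inputs and scheduling signals. Clearly $a_k(G)\le\|G\|_{[L]}$ for
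$k\le L$.

\begin{Corollary}\label{cor:lpv}
If $G$ is $\rho$-stable and has dimension $n$, then
\[
 \sum_{k\ge0}a_k(G)\le\Lambda_n\max_{k\le n}a_k(G)\le\Lambda_n\|G\|_{[n]}.
\]
\end{Corollary}

\begin{proof}
Apply Lemma~\ref{lem:key} with $r\downarrow\rho$ to the maps $A(p)$, the
seminorm $\pi(x)=\sup_p\|C(p)x\|_2$, and the vectors $b=B(p)v$ with
$\|v\|_2\le1$. This gives
$a_{k+1}\le\kappa_{n,\rho}(k)\max_{1\le i\le n}a_i$. Sum over $k$ and add
$a_0$.
\end{proof}

The maximum in Corollary~\ref{cor:lpv} involves exponentially many sub-Markov
parameters. If the scheduling ranges over the whole simplex, polynomially many
experiments suffice, simultaneously for all systems. The idea of a random
hitting set goes back to \cite{HS}; see \cite{FS} for a robust version.

\begin{Corollary}\label{cor:random}
Let $\mathbb P=\Delta$, $n_p\ge2$ and $\eta\in(0,1)$. Draw scheduling words
$\underline p^1,\dots,\underline p^R$ of length $n+1$, with independent
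letters uniform on $\Delta$. There is an absolute constant $c$ such that, if
\[
 R\ge c\,\big(n_pn^2\ln(2n)+\ln(1/\eta)\big),
\]
then with probability at least $1-\eta$ every $\rho$-stable LPV-SSA $G$ of
dimension $n$ satisfies
\[
 \sum_{k\ge0}a_k(G)\le4(8n_p)^{n+1}\Lambda_n
 \max_{i\le R,\ k\le n}\|g_k(\underline p^i)\|_2.
\]
\end{Corollary}

\begin{proof}
Let $p$ be uniform on $\Delta$. Let $\lambda$ be a linear form whose
coefficients have modulus at most $1$, with $\lambda(e_1)=1$. Write
$p=\theta e_1+(1-\theta)p'$, with $p'$ on the opposite face. Here $\theta$ is
independent of $p'$ and has density at most $n_p$. We have
$\lambda(p)=\theta+(1-\theta)\lambda(p')$. This is at least $\theta$ if
$\lambda(p')\ge0$, and it has slope at least $1$ in $\theta$ otherwise. Hence
$\Pr(|\lambda(p)|\le\varepsilon)\le2n_p\varepsilon$, and
\begin{equation}\label{eq:negmom}
 \E|\lambda(p)|^{-1/2}\le\int_0^\infty\min(1,2n_ps^{-2})\,ds=\sqrt{8n_p}.
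\end{equation}
By symmetry, \eqref{eq:negmom} holds whenever the largest modulus of a
coefficient of $\lambda$ is $1$.

Fix $G$ with $\delta=\max_{k\le n}a_k(G)>0$; the case $\delta=0$ is covered by
Corollary~\ref{cor:lpv}. Choose $k\le n$ and unit vectors $\zeta_1,\zeta_2$
such that the multilinear form $f=\zeta_1^Tg_k\zeta_2$ equals $\delta$ at some
word of vertices. Replace these vertices by random letters one at a time, and
apply \eqref{eq:negmom} conditionally at each step. This gives
$\E|f/\delta|^{-1/2}\le(8n_p)^{(n+1)/2}$. By Markov's inequality, the set
\begin{equation}\label{eq:set}
 \{\underline p\mid|f(\underline p)|\ge\delta/(4(8n_p)^{n+1})\}
\end{equation}
has probability at least $1/2$.

Absorb $\zeta_1$ and $\zeta_2$ into $C$ and $B$. For fixed $k$, the sets
\eqref{eq:set} are then described by one polynomial inequality of degree
$O(n)$ with at most $n_pn(n+2)+1$ real parameters. A class described by one
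inequality of degree $\nu$ with $d$ parameters has VC dimension at most
$2d\log_2(8\mathrm e\nu)$ \cite{GJ}. For a class of VC dimension $d'$, a
sample of size $O(d'+\ln(1/\eta'))$ meets all its sets of probability at least
$1/2$, except with probability $\eta'$ \cite{BEHW}. Take $\eta'=\eta/n$ and a
union bound over $k$. With probability at least $1-\eta$, the sample then
meets \eqref{eq:set} for every $G$. Corollary~\ref{cor:lpv} finishes the
proof.
\end{proof}

Finally, we consider controller transfer. Let a plant $P$ and a model $\hat P$
be of the form \eqref{eq:lpv} with $D=0$. Neither needs to be stable.
Controllers are also of the form \eqref{eq:lpv}, with the same scheduling
signal. The loop $(P,K)$ is given by $y=Pv$ and $v=Ky$.

For controllers $K_0$ and $K$, define two systems
$(v,y)\mapsto(\tilde v,\tilde y)$ by
\begin{align*}
 \Pi:&\quad\tilde y=P\tilde v, &\tilde v&=v+K_0(\tilde y-y),\\
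 \Theta:&\quad\tilde v=K\tilde y, &\tilde y&=y+\hat P(\tilde v-v).
\end{align*}
These are the parallel projections of gap metric theory \cite{DGS}, from which
we also borrow the small-gain step below. Their state matrices are those of
the loops $(P,K_0)$ and $(\hat P,K)$, respectively. The new point is that the
plant and the model are compared over finitely many steps only.

\begin{Theorem}\label{thm:control}
Suppose that the loop $(\hat P,K)$ is $\rho$-stable, and that $(P,K_0)$ is
$\rho$-stable for some controller $K_0$. Let $n$ be the sum of the dimensions
of $P$, $\hat P$, $K$ and $K_0$. If
\begin{equation}\label{eq:smallgain}
 \Lambda_n\,\|\Theta\|_{[n]}\,\|\Pi\|_{[n]}\,\|P-\hat P\|_{[n]}<1,
\end{equation}
then the loop $(P,K)$ is GUES.
\end{Theorem}

\begin{proof}
\textbf{(I) $\Theta\Pi$ has gain below one.}
Every output of $\Pi$ has the form $(\tilde v,P\tilde v)$, and
$\Theta(\tilde v,\hat P\tilde v)=0$. So
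$\Theta\Pi z=\Theta(0,(P-\hat P)\tilde v)$ for every input $z$. By causality
and \eqref{eq:smallgain}, $\Lambda_n\|\Theta\Pi\|_{[n]}<1$.

The series connection $\Theta\Pi$ has dimension $n$. Its state matrices are
bounded and block triangular with $\rho$-stable diagonal blocks, so it is
$\rho$-stable. Corollary~\ref{cor:lpv} gives $\sum_ka_k(\Theta\Pi)<1$. The
terms decay exponentially, so there is $\theta\in(\rho,1)$ with
\[
 \gamma=\sum_k\theta^{-k}a_k(\Theta\Pi)<1.
\]

\textbf{(II) The signals of $(P,K)$ decay.}
Fix a scheduling signal. Let $z=(v,y)$ be generated by $(P,K)$ from an initial
state $(x_0,\xi_0)$ of norm at most $1$.

Feed $z$ to $\Pi$, with $P$ started at $x_0$ and $K_0$ at zero. By induction
on time, $K_0$ stays at zero, the copy of $P$ follows the plant state $x(t)$,
and the output is $z$. Likewise, feed $z$ to $\Theta$, with $K$ started at
$\xi_0$ and $\hat P$ at zero. Then the copy of $K$ follows the controller
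state $\xi(t)$, and the output is again $z$.

By linearity, $z=\Pi z+f_1=\Theta z+f_2$, where $f_1$ and $f_2$ are free
responses of $\rho$-stable systems. Therefore
\[
 z=\Theta\Pi z+f,\qquad f=\Theta f_1+f_2.
\]
Here $\|f(t)\|_2\le c\,\theta^t$, with $c$ independent of the scheduling and
the initial state. The finite numbers
$m_T=\max_{t\le T}\theta^{-t}\|z(t)\|_2$ satisfy $m_T\le\gamma m_T+c$. Hence
$\|z(t)\|_2\le c\,\theta^t/(1-\gamma)$.

\textbf{(III) The states decay.}
By \textbf{(II)}, $x(t)$ and $\xi(t)$ are parts of the states of the
$\rho$-stable systems $\Pi$ and $\Theta$ driven by $z$. Since $\theta>\rho$,
they are $O(\theta^t)$, uniformly in the scheduling and the initial state.
\end{proof}

The controller $K_0$ is never implemented and need not be known. Only bounds
on its dimension, on the rate of $(P,K_0)$ and on $\|\Pi\|_{[n]}$ are used.
For a $\rho$-stable plant one can take $K_0=0$. Some prior bound of this kind
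is necessary. The plant $x(t+1)=2x(t)+v(t)$, $y(t)=\varepsilon x(t)$ is close
to $\hat P=0$ on any fixed horizon when $\varepsilon$ is small, but $K=0$ does
not stabilize it.

\section{Conclusions}
For input-output families of finite Hankel-rank and decay rate below one, the
order and the rate alone limit how far the response can exceed its first
values. We determined this limit for every horizon, up to an absolute factor
per state. It yields a finite test for Lyapunov norms on exact data, error
bounds for stable models that are free of conditioning assumptions, and a
finite-horizon condition for controller transfer.

We have not determined the best absolute constant in \eqref{eq:intro}. The
test of Theorem~\ref{thm:test} certifies every stable family at some horizon,
but it does not distinguish in finite time between rate one and rates just
below one.

\begin{thebibliography}{99}
\bibitem{PORD} M. Petreczky, J.-P. Ortega, F. Rossmannek, and B. Dar\'oczy,
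``Stability of input-output maps and their minimal realizations in
state-linear, state-affine, LPV, and linear switched systems,''
arXiv:2607.03849, 2026.
\bibitem{Sontag} E. D. Sontag, ``Realization theory of discrete-time nonlinear
systems: Part I, the bounded case,'' \emph{IEEE Trans. Circuits Syst.},
vol. 26, 1979.
\bibitem{BR} J. Berstel and C. Reutenauer, \emph{Noncommutative Rational
Series with Applications}. Cambridge Univ. Press, 2011.
\bibitem{Turan} P. Tur\'an, \emph{On a New Method of Analysis and Its
Applications}. Wiley, 1984.
\bibitem{Nazarov} F. L. Nazarov, ``Local estimates for exponential polynomials
and their applications to inequalities of the uncertainty principle type,''
\emph{Algebra i Analiz}, vol. 5, 1993.
\bibitem{PSS} B. T. Polyak, P. S. Shcherbakov, and G. Smirnov, ``Peak effects
in stable linear difference equations,'' \emph{J. Difference Equ. Appl.},
vol. 24, 2018.
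\bibitem{RY} N. Roytwarf and Y. Yomdin, ``Bernstein classes,'' \emph{Ann.
Inst. Fourier}, vol. 47, 1997.
\bibitem{OO} S. Oymak and N. Ozay, ``Non-asymptotic identification of LTI
systems from a single trajectory,'' in \emph{Proc. ACC}, 2019.
\bibitem{BM} B. Balle and M. Mohri, ``Spectral learning of general weighted
automata via constrained matrix completion,'' in \emph{Proc. NIPS}, 2012.
\bibitem{Bochi} J. Bochi, ``Inequalities for numerical invariants of sets of
matrices,'' \emph{Linear Algebra Appl.}, vol. 368, 2003.
\bibitem{EW} J. Epperlein and F. Wirth, ``The joint spectral radius is
pointwise H\"older continuous,'' arXiv:2311.18633.
\bibitem{CS} M. J. Colbrook and G. Stepaniants, ``Numerical linear algebra,
explained: Twenty problem resolutions,'' arXiv:2611.40370, 2026.
\bibitem{BT} R. K. Brayton and C. H. Tong, ``Constructive stability and
asymptotic stability of dynamical systems,'' \emph{IEEE Trans. Circuits
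Syst.}, vol. 27, 1980.
\bibitem{GP} N. Guglielmi and V. Protasov, ``Exact computation of joint
spectral characteristics of linear operators,'' \emph{Found. Comput. Math.},
vol. 13, 2013.
\bibitem{GT} E. G. Gilbert and K. T. Tan, ``Linear systems with state and
control constraints: The theory and application of maximal output admissible
sets,'' \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.
\bibitem{OK} H. R. Ossareh and I. Kolmanovsky, ``On complexity bounds for the
maximal admissible set of linear time-invariant systems,'' arXiv:2302.02246.
\bibitem{DOPR} B. Dar\'oczy, J.-P. Ortega, M. Petreczky, and F. Rossmannek,
``The shape of memory: Topological realization theory for state-affine
systems,'' arXiv:2612.26108, 2026.
\bibitem{Jungers} R. Jungers, \emph{The Joint Spectral Radius: Theory and
Applications}. Springer, 2009.
\bibitem{HS} J. Heintz and C.-P. Schnorr, ``Testing polynomials which are easy
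to compute,'' in \emph{Proc. STOC}, 1980.
\bibitem{FS} M. A. Forbes and A. Shpilka, ``A PSPACE construction of a hitting
set for the closure of small algebraic circuits,'' in \emph{Proc. STOC}, 2018.
\bibitem{GJ} P. W. Goldberg and M. R. Jerrum, ``Bounding the
Vapnik--Chervonenkis dimension of concept classes parameterized by real
numbers,'' \emph{Mach. Learn.}, vol. 18, 1995.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth,
``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM},
vol. 36, 1989.
\bibitem{DGS} J. C. Doyle, T. T. Georgiou, and M. C. Smith, ``The parallel
projection operators of a nonlinear feedback system,'' \emph{Syst. Control
Lett.}, vol. 20, 1993.
\end{thebibliography}

\end{document}
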